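# Oracle Inequalities for Model Selection in Offline Reinforcement Learning from a Few Reward-Free Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained by offline reinforcement learning (RL) are usually selected by running them in the environment and comparing returns. With $T$ rollouts this has error $T^{-1/2}$, so matching the accuracy of $n$ offline samples takes about $n$ rollouts. We determine how many rollouts are needed when the value function classes are nested. Our algorithm, RoBE, competes with the best trade-off between a class's own completeness error and its complexity, up to a remainder $\tilde O(H\min\{1/T,\,C/T^2\})$. Here $H$ is the horizon and $C$ is the concentrability coefficient. RoBE does not know $C$ and observes no rewards in its rollouts. We prove that the remainder is optimal in $T$, $C$ and $H$. Consequently, $\tilde\Theta(n^{1/4})$ rollouts are necessary and sufficient for the oracle inequality when $C$ is bounded, and $\tilde\Theta(n^{1/3})$ when it is not. For data logged by a behavior policy, $\tilde O(CH^2)$ rollouts suffice. Selection can also be done during deployment, at a total extra regret of $\tilde O(H)$ over any number of episodes.

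## 1 Introduction

An offline RL method needs a class of value functions that is small and nearly *complete*, meaning nearly closed under the Bellman operator. Given nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$, the ModBE algorithm of Lee et al. (2022) competes with the smallest class that is exactly complete. If none is complete, its guarantee charges each class for its error on the backups of the *largest* class. This can far exceed the class's own completeness error $\mathrm{Approx}(\mathcal F_k)$. Lee et al. asked whether one can attain the natural oracle rate
$$\min_k\sqrt{\mathrm{Approx}(\mathcal F_k)+\log|\mathcal F_k|/n}.$$

In practice, selection is often settled by online rollouts, and the number available can change which offline method looks best (Kurenkov and Kolesnikov, 2022). Comparing returns does attain the oracle rate. However, it needs on the order of $n$ episodes, which defeats the purpose of learning offline. We ask how much interaction the oracle inequality requires, and how much regret that interaction must incur.

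### 1.1 Contributions

**Theoretical guarantees.** Write $R_*$ for the oracle rate, defined in (2).

**Theorem 1** (informal version of Corollary 1 and Theorem 4). *With $T$ reward-free rollouts and no knowledge of $C$, RoBE returns a policy with*
$$\mathrm{Reg}(\hat\pi)=\tilde O\Big(R_*+H\min\Big\{\frac1T,\frac{C}{T^2}\Big\}\Big).$$
*Up to logarithms, no learner has a smaller remainder, even if it observes rewards.*

The table gives the resulting number of rollouts needed to match the oracle, for fixed $H$ and up to logarithms.

| Setting | Rollouts |
|---|---|
| Two classes, not nested, $C=O(1)$ | $n$, so comparing returns is optimal |
| Nested classes, no bound on $C$ | $n^{1/3}$, necessary and sufficient |
| Nested classes, $C=O(1)$ | $n^{1/4}$, necessary and sufficient |
| Nested classes, logged data | at most $C$ |

In the nested cases, the count depends on neither the number of classes nor their sizes. The lower bound covers purely offline learners, so it also answers the question of Lee et al. negatively in their data model.

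Rollouts are often avoided because they may run poor policies. Theorem 3 addresses this: a deployed agent can have total regret $O(KR_*)+\tilde O(H)$ over $K$ episodes, for all $K$ at once.

**Technical highlights.** RoBE never estimates a return. It records two nonnegative quantities along a rollout: a candidate's estimated Bellman residual, and the value that the candidate believes the chosen actions gave up. These only need to be estimated within constant factors, which gives the rate $1/T$.

To go beyond $1/T$, the returned policy must handle situations too rare to appear in any rollout. It does so with *guards*, which hand control to a simpler candidate in the middle of an episode. A stopping-time inequality shows that an unnecessary guard costs only about $1/T^2$.

### 1.2 Additional Closely Related Work

Farahmand and Szepesvári (2011), Zitovsky et al. (2023) and Liu et al. (2023) select value functions by regressing their Bellman backups. We use that device, together with the observation of Lee et al. (2022) that a complete class can fit the backups of every smaller class. Tournament methods avoid the regression. They need stronger coverage (Xie and Jiang, 2021), or conditioning assumptions or occupancy ratios (Liu et al., 2025; van der Laan et al., 2026).

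Konyushkova et al. (2021) reduce the number of rollouts empirically. General guarantees for online model selection (Lee et al., 2021) and hybrid RL (Song et al., 2023) have error at least $T^{-1/2}$. Li and Zhang (2026) show that this rate is unavoidable when adapting an arbitrary pretrained $Q$-function.

Several of our tools have precedents. Comparing candidates on a geometric scale is due to Lepski (1990). Within-episode interventions based on value estimates appear in Wagener et al. (2021) and Li et al. (2023). Our tail bound uses the classical good-$\lambda$ method (Burkholder, 1973). Our lower bounds use the hidden subsets of Foster et al. (2022) and the exponential amplification of coverage observed by Jia et al. (2024).

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. Also, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbol $\tilde O$ hides only logarithmic factors.

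The MDP has countably many states, finitely many actions, horizon $H$, and deterministic rewards in $[0,1]$. Policies may be randomized and may depend on the history within an episode. The expected return of $\pi$ is $v(\pi)$, and $\mathrm{Reg}(\pi)=v(\pi^*)-v(\pi)$.

A value function is a sequence $f=(f_h)_{h\le H}$ of maps from state-action pairs to $[0,H]$, with $f_{H+1}=0$. Put $f_h(x)=\max_a f_h(x,a)$, and let $\pi_f$ be a deterministic greedy policy. The Bellman operator is
$$\mathcal Tf_{h+1}(x,a)=r(x,a)+\mathbb E[f_{h+1}(x')\mid x,a],$$
and $\mathcal Tf$ denotes the sequence $(\mathcal Tf_{h+1})_{h\le H}$.

### 2.1 Offline Reinforcement Learning

The data model is that of Lee et al. For each $h$ there are $n\ge2$ independent tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$, and different steps are independent. We call the data *logged* if the $\mu_h$ are the state-action marginals $P_h^{\pi_b}$ of some policy $\pi_b$. This is assumed only where stated.

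**Assumption 1.** $C:=\sup_{h,x,a,\pi}P_h^\pi(x,a)/\mu_h(x,a)$ is finite.

Every policy has the same marginals as some Markov policy, so allowing history dependence does not change $C$. For $u=(u_h)$, define $\|u\|=\sum_h\|u_h\|_{L^2(\mu_h)}$. Minkowski's inequality gives, for every policy,
$$\mathbb E_\pi\Big[\Big(\sum_h|u_h(x_h,a_h)|\Big)^2\Big]\le C\|u\|^2.\tag{1}$$

## 3 Model Selection Objectives

### 3.1 The Model Selection Problem

The learner receives finite classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of $[0,H]$-valued functions, with $0\in\mathcal F_1$. Fix $\delta\le1/e$ and put $\iota=\log(4M^2H/\delta)$. Define
$$\mathrm{Approx}(\mathcal F)=\max_{h,\,u'\in\mathcal F}\ \min_{u\in\mathcal F}\|u-\mathcal Tu'\|^2_{L^2(\mu_h)},$$
$$R_*=\min_k H\sqrt{C\Big(\mathrm{Approx}(\mathcal F_k)+\frac{H^2(\log|\mathcal F_k|+\iota)}{n}\Big)}.\tag{2}$$
This is the guarantee of Fitted Q-Iteration (FQI) on the best class. Lee et al. write $\sqrt H$ for the leading factor. We use $H$ because a residual of size $\epsilon$ at every step can cost $H\epsilon$.

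A *rollout* is one episode of a policy chosen by the learner. It is *reward-free* if only states and actions are observed.

**Problem 1.** Using $T$ rollouts, return $\hat\pi$ with regret $\tilde O(R_*)$ plus the smallest possible remainder.

**Problem 2.** Play $K$ episodes with total regret $O(KR_*)$ plus the smallest possible overhead.

### 3.2 Limitations of Prior Approaches

**Comparing returns.** Returns can have constant variance, so resolving a difference of order $n^{-1/2}$ takes order $n$ episodes.

**Comparing estimated residuals.** Completeness error is not monotone in $k$. A large class can produce a poor value function whose residual no available class detects.

**Stopping early.** Staying with a small class avoids that risk. It fails when the large class really is complete, and offline data may not distinguish the two cases.

## 4 RoBE Algorithm

To see the idea, take two classes and treat $C$ and $H$ as constants. Suppose FQI returns $f^1$ with estimated residual $s$, and $f^2$ with a much smaller one. Either $\mathcal F_2$ is nearly complete and $\pi_{f^2}$ is nearly optimal, or the oracle rate is at least about $s$. The hard case is when the true residual of $f^1$ is about $s$ under both explanations.

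Run $\pi_{f^2}$ and add up the value that $f^1$ believes it gives up. Switch to $\pi_{f^1}$ as soon as this total would exceed $\tau=Ts$. The total now lies in $[0,Ts]$, so $T$ rollouts can check that its mean is $O(s)$. If it is, the regret is $O(s)$, which suffices under the second explanation. Under the first, we show that the switch has probability $O(s^2/\tau^2)=O(1/T^2)$, apart from a term involving the regret of $\pi_{f^2}$.

### 4.1 Full Algorithm

RoBE stands for Rollouts and Bellman Error. It holds out $n_v=\lfloor n/2\rfloor$ tuples per step, and $\|\cdot\|_{\rm val}$ denotes the empirical version of $\|\cdot\|$ on them. Set
$$\alpha=H^2\sqrt{2\iota/n_v},\qquad \Lambda=\lceil\log_2(8n)\rceil,\qquad \ell=\log(8\Lambda^2/\delta).$$

A *base procedure* maps the remaining data to an ordered list of $M$ pairs $(f^j,g^j)$ of value functions, where $g^j$ is meant to estimate $\mathcal Tf^j$.

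**The ladder.** Give pair $j$ the score $s_j=2\|f^j-g^j\|_{\rm val}+\alpha$. Keep the first pair. Then scan the list, keeping a pair whenever its score is at most half that of the last pair kept. Renumber the kept pairs as *rungs* $1,\dots,L$, and write $\pi_i=\pi_{f^i}$.

**Duels.** Along an episode, the *gap* of $f$ at step $h$ is $\Delta_h=f_h(x_h)-f_h(x_h,a_h)\ge0$. A *duel* between a pair $(f,g)$ and a policy $\pi$ consists of one episode of $\pi$ and one of $\pi_f$. It produces two numbers:

- $G=H\wedge\sum_h\Delta_h$, computed on the episode of $\pi$;
- $B$, the larger over the two episodes of $H\wedge\sum_h|f_h-g_h|(x_h,a_h)$.

**Guards.** The policy $\mathrm{Guard}(\pi,f,\tau)$ follows $\pi$ until $\pi$ proposes an action that would make the accumulated gap of $f$ exceed $\tau$. It discards that action and follows $\pi_f$ from that step on.

> **Algorithm 1: RoBE**
>
> 1. Run the base procedure and build the ladder.
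> 2. Set $N=\lfloor T/(2L)\rfloor$. If $N<2\ell$, return $\pi_L$. Otherwise set $\gamma=2\ell/N$ and $\Pi_L=\pi_L$.
> 3. For $i=L-1,\dots,1$:
>    - Run $N$ duels between rung $i$ and $\Pi_{i+1}$. Let $\hat{\mathbb E}$ denote their average.
>    - Let $w$ be the first of $s_i,2s_i,4s_i,\dots$ with $\hat{\mathbb E}[B\wedge(w/\gamma)]\le w$. Set $\tau=w/\gamma$.
>    - **Veto:** if $\hat{\mathbb E}[G\wedge\tau]>40w$, set $\Pi_i=\pi_i$.
>    - **Keep:** otherwise, if $\tau\ge H$ or $\|f^i-f^{i+1}\|_{\rm val}\le s_i/\sqrt\gamma$, set $\Pi_i=\Pi_{i+1}$.
>    - **Guard:** otherwise, set $\Pi_i=\mathrm{Guard}(\Pi_{i+1},f^i,\tau)$.
> 4. Return $\Pi_1$.

### 4.2 Rate-Optimal Oracle Inequalities

We first allow an arbitrary base procedure. In terms of its original list, define
$$\varepsilon=\alpha+\min_{j\le M}\Big\{\|f^j-\mathcal Tf^j\|+\max_{i\le j}\|g^i-\mathcal Tf^i\|\Big\}.\tag{3}$$
Pairs after the minimizer may be arbitrarily wrong. The list could, for example, consist of checkpoints from a training run that eventually diverges.

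**Theorem 2.** *For every $T\ge1$, with probability at least $1-\delta$, Algorithm 1 returns $\hat\pi$ with*
$$\mathrm{Reg}(\hat\pi)\lesssim\log(2C)\sqrt C\,\varepsilon+\Lambda^2\ell^2H\min\Big\{\frac1T,\frac C{T^2}\Big\}.$$
*If the data are logged and $T\ge128\,CH^2\Lambda\ell$, the second term can be omitted.*

For nested classes, let $f^k$ be the output of FQI on $\mathcal F_k$. Let $g^k$ be a penalized least-squares estimate of $\mathcal Tf^k$ over all the classes, as specified in Appendix C.

**Lemma 1.** *With probability at least $1-\delta$, this base procedure has $\sqrt C\,\varepsilon\lesssim R_*$.*

**Corollary 1.** *With this base procedure, with probability at least $1-2\delta$,*
$$\mathrm{Reg}(\hat\pi)\lesssim\log(2C)\,R_*+\Lambda^2\ell^2H\min\{1/T,\ C/T^2\}.$$
*For logged data and $T\ge128\,CH^2\Lambda\ell$, the bound is $\mathrm{Reg}(\hat\pi)\lesssim\log(2C)R_*$.*

#### 4.2.1 Selection During Deployment

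The same duels solve Problem 2 without a separate evaluation phase.

> **Algorithm 2: RoBE during deployment**
>
> Build the ladder and declare every rung active. Repeat the following round.
>
> 1. Play one episode of $\pi_i$ for each active rung $i$.
> 2. For active $i<j$, treat their two episodes as a duel between rung $i$ and $\pi_j$. Add its outputs to running totals $\Sigma^G_{ij}$ and $\Sigma^B_{ij}$.
> 3. While some active pair $i<j$ has $\Sigma^B_{ij}\ge2H\ell$ or $\Sigma^G_{ij}\ge64H\ell$, choose one such pair. Remove $i$ if the first inequality holds, and remove $j$ otherwise.

**Theorem 3.** *With probability at least $1-\delta$, the policies $\pi^{(1)},\pi^{(2)},\dots$ played by Algorithm 2 satisfy, for all $K$,*
$$\sum_{t\le K}\mathrm{Reg}(\pi^{(t)})\lesssim K\sqrt C\,\varepsilon+H\Lambda\ell.$$

By Lemma 1, the bound for nested classes is $O(KR_*+H\Lambda\ell)$.

**Computational complexity.** The base procedure makes $HM^2$ calls to a least-squares oracle, and nothing is refitted online. The policy returned by Algorithm 1 stores at most $\Lambda$ value functions and one counter for each.

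## 5 Lower Bounds

In this section the learner may choose rollouts adaptively, observe their rewards, and return any policy.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $H\ge4$, $\bar C\ge6$, $\kappa\ge1$, $n\geq 1$, $T\ge1$, and a learner that uses at most $T$ rollouts. There are classes $\mathcal F_1\subseteq\mathcal F_2$ with $|\mathcal F_2|\le(H+1)^2$, and a two-action instance with $C\le\bar C$, on which*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\kappa H\sqrt{C\min_k\mathrm{Approx}(\mathcal F_k)}+cH\min\Big\{\frac1T,\frac{\bar C}{\kappa^2T^2}\Big\}.$$
*If $\bar C/\log\bar C\ge\kappa^2T/c$ and $H\ge2\log_2\bar C$, the instance can be chosen to have logged data.*

Taking $\kappa$ polylogarithmic and $n$ large shows that the remainder in Corollary 1 is optimal. It also shows that logged data can require $\tilde\Omega(\bar C)$ rollouts. The first episode of a deployment is chosen without rollouts, so the overhead in Theorem 3 is optimal up to logarithms as well.

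**Corollary 2.** *Let $H\ge4$, $\bar C\ge6$ and $n\ge216H^2$. The number of rollouts needed to guarantee expected regret $\tilde O(R_*)$ on all nested instances with $C\le\bar C$ is*
$$\tilde\Theta\Big(\min\big\{(\bar Cn/H^2)^{1/4},\ (n/H^2)^{1/3}\big\}\Big).$$

*Proof.* Put $n'=n/H^2$ and $\delta=1/n$. Since $R_*\ge H\sqrt{C/n'}$, the remainder in Corollary 1 is $\tilde O(R_*)$ once
$$T\ge\min\{(Cn')^{1/4},(n'/C)^{1/2}\}.$$
This minimum is at most both $(\bar Cn')^{1/4}$ and $(n')^{1/3}$.

Conversely, suppose the expected regret is at most $\kappa R_*$ with $\kappa$ polylogarithmic. Apply Theorem 4 with the bound $C_0=\bar C\wedge(n')^{1/3}$. It gives $\min\{1/T,C_0/T^2\}=\tilde O(\sqrt{C_0/n'})$, so $T=\tilde\Omega((C_0n')^{1/4})$. ∎

## 6 Discussion

The oracle inequality for nested classes requires some interaction in general, but far less than comparing returns does. Three questions remain.

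1. For logged data, our bounds on the number of rollouts differ by a factor of $H^2$. What is the right dependence on the horizon?
2. Can a Markov policy, without counters, attain the same bound in $H$?
3. Does any improvement over $T^{-1/2}$ survive when the data cover only an optimal policy?

## A On the Role of Nestedness

Without nestedness, the rate obtained by comparing returns cannot be improved.

**Proposition 1.** *Let $H=3$. For every $n,T\ge1$ and every learner with $T$ rollouts, there are two classes of size at most $4$ and an instance with $C\le8$ such that one class is complete and $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge1/(32\sqrt T)$.*

In all our constructions, states are layered by step, and step $H$ leads to an absorbing state with reward zero. Unspecified rewards are zero, and actions matter only where stated. Some layers contain a *group* of $S$ states, split uniformly at random into two equal halves.

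**Lemma 2.** *Generate a sample by first drawing a pattern, independently of the splits, that has at most $\nu\le S/2$ slots. Each slot names a group or one half of a group. Then fill each slot independently and uniformly from the set it names. The result is within $\nu^2/S$ in total variation of the sample obtained by forgetting the halves and filling the slots with uniformly random distinct states of their groups.*

*Proof.* Two slots receive the same state with probability at most $2/S$. Given the pattern and that no such collision occurs, the law of the filling, averaged over the splits, is invariant under permutations of each group. It is therefore uniform. ∎

Thus, for large $S$, we may compare two datasets after erasing the identities of states within groups.

*Proof of Proposition 1.* Put $\beta=1/(8\sqrt T)$ and let $\sigma\in\{-1,1\}$. At the initial state, action 1 pays $1/2$ and leads to a null state, and then to $t_0$. Action 2 leads uniformly to the *real* half of a group at step 2. The other half consists of *decoys*.

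The step 3 states $t_0,t_1,t_?$ pay $0$, $1$ and $1/2+4\sigma\beta$. A real state moves to $t_1$ with probability $1/2+\sigma\beta$. A decoy moves to $t_?$ with probability $1/2$ and to $t_1$ with probability $1/4-\sigma\beta$. All remaining probability goes to $t_0$.

Both halves have value $1/2+\sigma\beta$. Hence $\mathcal F_\sigma=\{\mathcal T_\sigma^j0:0\le j\le3\}$ does not depend on the split, and it is complete in instance $\sigma$.

Let $\mu$ use uniform actions. At step 2 it puts half its mass on the null state and spreads half uniformly over the group. At step 3 it is uniform on $\{t_0,t_1\}$. The state $t_?$ is unreachable, so $C\le8$.

A uniform state of the group moves to $t_0,t_1,t_?$ with probabilities $3/8,3/8,1/4$. The erased offline data therefore do not depend on $\sigma$. Give the learner $T$ independent episodes that begin with action 2, from which it can simulate its rollouts. After erasure these are $T$ Bernoulli variables with mean $1/2+\sigma\beta$.

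The KL divergence between the two signs is at most $16T\beta^2=1/4$. By Pinsker's inequality and Lemma 2, the total variation distance is at most $1/2$ for large $S$. For some sign and split, the learner then chooses the wrong first action with probability at least $1/4$, at cost $\beta$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Proof Sketch

We identify a rung $m$, unknown to the algorithm, whose true residual is $O(\varepsilon)$. Whatever the later rungs produced, processing rung $m$ leaves a good policy. Earlier rungs may be poor, but their backups are accurately estimated. This limits the damage from their vetoes, and Lemma 6 limits the damage from their guards.

Throughout, we condition on the data used by the base procedure.

### B.2 Concentration Inequalities

**Lemma 3.** *Let $Z_1,Z_2,\dots\in[0,U]$ be i.i.d. with mean $z$. With probability at least $1-2e^{-t}$, for all $N$, the average $\hat z$ of the first $N$ variables satisfies*
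$$\hat z\le2z+Ut/N,\qquad z\le2\hat z+2Ut/N.$$

*Proof.* Convexity gives $\mathbb Ee^{Z/U}\le e^{2z/U}$ and $\mathbb Ee^{-Z/U}\le e^{-z/(2U)}$. Apply the maximal inequality to the two resulting nonnegative supermartingales. ∎

Let $u$ be one of the at most $M^2$ differences $f^j-g^j$ or $f^i-f^j$ with $i<j$. Apply Lemma 3 to each $u_h^2$, with $t=\iota$. With probability at least $1-\delta/2$, all these differences satisfy
$$\|u\|_{\rm val}\le\sqrt2\|u\|+\alpha,\qquad\|u\|\le\sqrt2\|u\|_{\rm val}+\alpha.\tag{4}$$
We work on this event. In particular,
$$\|f^j-g^j\|\le s_j\le3(\|f^j-g^j\|+\alpha).$$
All scores lie in $[\alpha,(1+\sqrt n)\alpha]$, so $L\le\Lambda$.

**Lemma 4.** *Some rung has score at most $6\varepsilon$. Let $m$ be the first such rung, and put $e^i=f^i-\mathcal Tf^i$. Then:*

1. *$\|g^i-\mathcal Tf^i\|\le\varepsilon$ for all $i\le m$, and $\|e^m\|\le7\varepsilon$.*
2. *For $i<m$, $s_i>6\varepsilon\,2^{m-1-i}$ and $\|e^i\|+\|e^{i+1}\|\le2s_i$.*

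*Proof.* The minimizer in (3) has score at most $3\varepsilon$. The last pair kept at or before it therefore has score at most $6\varepsilon$. So rungs $1,\dots,m$ occur no later than the minimizer, which bounds their backup errors by $\varepsilon$. The other claims follow from $\|e^i\|\le s_i+\varepsilon$ for $i\le m$, from $s_{i+1}\le s_i/2$, and from the choice of $m$. ∎

### B.3 Trajectory Inequalities

Fix a pair $(f,g)$. Put $e=f-\mathcal Tf$ and $R=\sqrt C\|e\|$. We omit the argument $(x_h,a_h)$ along an episode. Stopping times take values in $\{1,\dots,H+1\}$ and may depend on the current action.

By definition, $f_h(x_h)=\Delta_h+e_h+r_h+\mathbb E[f_{h+1}(x_{h+1})\mid x_h,a_h]$. Summing up to a stopping time $\theta$ gives a stopped form of the usual performance difference identity:
$$\mathbb Ef_1(x_1)-v(\pi)=\mathbb E_\pi\Big[\sum_{h<\theta}(\Delta_h+e_h)+f_\theta(x_\theta)-\sum_{h\ge\theta}r_h\Big].\tag{5}$$
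Let $\theta_t$ be the first $h$ with $\sum_{h'\le h}\Delta_{h'}>t$, or $H+1$ if there is none.

**Lemma 5.** *In a duel between $(f,g)$ and any policy $\pi$:*

*(a)* $\mathrm{Reg}(\pi)\le2\mathbb EG+2R$.

*(b)* $\mathrm{Reg}(\pi_f)\le\mathrm{Reg}(\pi)-\mathbb EG+5\mathbb EB+2\sqrt C\|g-\mathcal Tf\|$.

*(c)* $\mathbb EB^2\le2C\|f-g\|^2$.

*Proof.* (a) Applying (5) to $\pi^*$ with $\theta=H+1$, and using (1), gives $v(\pi^*)\le\mathbb Ef_1(x_1)+R$. Now apply (5) to $\pi$ with $\theta=\theta_H$. Since $G=H$ whenever $\theta\le H$, we always have $\sum_{h<\theta}\Delta_h+f_\theta(x_\theta)\le2G$. Hence $\mathbb Ef_1(x_1)-v(\pi)\le2\mathbb EG+R$.

(b) Put $b=f-g$, $B_0=H\wedge\sum_h|b_h|$ and $\zeta=\sqrt C\|g-\mathcal Tf\|$. Let $\theta$ be the first step at which the running sum of $|b_h|$ exceeds $H$. Replacing $e$ by $b$ changes (5) by at most $\zeta$.

After this replacement, the integrand is at least $G-B_0$ when $\theta=H+1$. When $\theta\le H$, we have $B_0=H$, and the integrand is at least $-2H\ge G-3B_0$. Thus
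$$\mathbb Ef_1(x_1)-v(\pi)\ge\mathbb EG-3\mathbb E_\pi B_0-\zeta.$$
Under $\pi_f$ all gaps vanish, and the same two cases give
$$\mathbb Ef_1(x_1)-v(\pi_f)\le2\mathbb E_{\pi_f}B_0+\zeta.$$
Subtracting proves (b). Part (c) follows from (1), applied to each of the two episodes. ∎

The next lemma is the source of the rate $1/T^2$.

**Lemma 6.** *Let $0<\tau<H$ and $\pi'=\mathrm{Guard}(\pi,f,\tau)$.*

*(a) The total gap under $\pi'$ is stochastically dominated by $G\wedge\tau$ under $\pi$. Also, $\mathrm{Reg}(\pi')\le\mathrm{Reg}(\pi)+H\,\mathbb P_\pi(G>\tau)$.*

*(b)* $\sqrt{\mathrm{Reg}(\pi')}\le\sqrt{\mathrm{Reg}(\pi)}+4R/\sqrt\tau$.

*(c) If the data are logged, then $\|f-Q^*\|\le HR$.*

*Proof.* For (a), couple the two policies until $\theta_\tau$. After that, $\pi'$ adds no gap and loses at most $H$.

For the other parts, define
$$W_h(x)=\max_{\tilde\pi}\ \mathbb E_{\tilde\pi}\Big[\sum_{h'\ge h}|e_{h'}|\ \Big|\ x_h=x\Big],\qquad W_{H+1}=0.$$
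One Markov policy $\pi^W$ attains all these maxima. Apply (5), started at $(h,x)$ and with $\theta=H+1$, to $\pi_f$ and to $\pi^*$. This gives
$$f_h(x)-W_h(x)\le V_h^{\pi_f}(x)\le V_h^*(x)\le f_h(x)+W_h(x).\tag{6}$$

For a stopping time $\theta$, consider the policy that imitates $\pi$, discards the action proposed at $\theta$, and then follows $\pi^W$. Jensen's inequality and (1) for this policy give $\mathbb E_\pi W_\theta(x_\theta)^2\le R^2$. By Cauchy–Schwarz,
$$\mathbb E_\pi\sum_{h\ge\theta}|e_h|\le\mathbb E_\pi W_\theta(x_\theta)\le R\sqrt{\mathbb P_\pi(\theta\le H)}.\tag{7}$$

Comparing (5) at $\theta$ and at $H+1$ yields
$$\mathbb E_\pi\sum_{h\ge\theta}\Delta_h=\mathbb E_\pi\Big[f_\theta(x_\theta)-\sum_{h\ge\theta}(r_h+e_h)\Big].\tag{8}$$
The function $Q^*$ has zero residual, and its gaps are nonnegative with total mean $\mathrm{Reg}(\pi)$. So (8) for $Q^*$ gives
$$0\le\mathbb E_\pi\Big[V^*_\theta(x_\theta)-\sum_{h\ge\theta}r_h\Big]\le\mathrm{Reg}(\pi).\tag{9}$$

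Let $\phi(t)=\mathbb P_\pi(\theta_t\le H)$. If the total gap exceeds $2t$, then $\sum_{h\ge\theta_t}\Delta_h>t$. Combining (6)–(9) at $\theta_t$ gives
$$t\,\phi(2t)\le\mathrm{Reg}(\pi)+2R\sqrt{\phi(t)}\le\mathrm{Reg}(\pi)+\frac{8R^2}{t}+\frac{t\,\phi(t)}8.$$
Thus $\psi(t)=t\phi(t)$ satisfies
$$\psi(t)\le2\,\mathrm{Reg}(\pi)+32R^2/t+\psi(t/2)/4.$$
Iterating, and using $\psi(t)\le t$, we obtain
$$\phi(t)\le\frac{3\,\mathrm{Reg}(\pi)}t+\frac{64R^2}{t^2}.$$

Now take $\theta=\theta_\tau$. By (9), (6) and (7),
$$v(\pi)-v(\pi')\le\mathbb E_\pi\big[(V^*_\theta-V^{\pi_f}_\theta)(x_\theta)\big]\le2R\sqrt{\phi(\tau)}\le4R\sqrt{\frac{\mathrm{Reg}(\pi)}\tau}+\frac{16R^2}\tau.$$
This proves (b).

For (c), inequality (6) gives
$$|f_h-Q_h^*|(x,a)\le|e_h(x,a)|+\mathbb E[W_{h+1}(x')\mid x,a].$$
Apply Jensen's inequality and (1) to the policy that follows $\pi_b$ through step $h$ and then follows $\pi^W$. The right side has $L^2(\mu_h)$ norm at most $R$. Sum over $h$. ∎

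### B.4 Proof of Theorem 2

If $N<2\ell$, then $T<6\Lambda\ell$. The remainder is then at least $H/36$, and there is nothing to prove. Otherwise $\gamma\le1$ and $\gamma\le8\Lambda\ell/T$.

**Step 1: what the tests certify.** The search for $w$ stops at the latest when $w\ge H$, so each rung has at most $\Lambda$ possible values of $w$. Given the past, the duels at a rung are i.i.d. By Lemma 3 and a union bound, with probability at least $1-\delta/2$,
$$\hat{\mathbb E}[Z\wedge\tau]\le2\mathbb E[Z\wedge\tau]+w/2,\qquad\mathbb E[Z\wedge\tau]\le2\hat{\mathbb E}[Z\wedge\tau]+w$$
for every rung, both $Z\in\{G,B\}$, and every possible $w$ with $\tau=w/\gamma$. We work on this event too.

If the chosen $w$ exceeds $s_i$, the test failed at $w/2$, which implies $\mathbb EB>w/8$. Lemma 5(c) gives $\mathbb EB\le\sqrt{2C}s_i$. Hence the chosen $w$ always satisfies
$$s_i\le w\le12\sqrt C\,s_i,\qquad\mathbb E[B\wedge\tau]\le3w.\tag{10}$$
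A veto implies $\mathbb EG\ge19w$. If there is no veto, then
$$\mathbb E[G\wedge\tau]\le81w,\qquad\mathbb P(G>\tau)\le81\gamma.\tag{11}$$

**Step 2: $\Pi_m$ is good.** Let $G_i$ be the total gap of $f^i$, capped at $H$. We show by downward induction that
$$\big(\mathbb E_{\Pi_i}G_i^2\big)^{1/2}\le108\sqrt{C/\gamma}\;s_i.\tag{12}$$
The left side is zero if $i=L$ or if rung $i$ vetoes. If it guards, or keeps with $\tau\ge H$, then
$$\mathbb E_{\Pi_i}G_i^2\le\mathbb E(G\wedge\tau)^2\le81w^2/\gamma,$$
and (12) follows from (10).

In the remaining case, $\Pi_i=\Pi_{i+1}$, and $u=f^i-f^{i+1}$ has $\|u\|\le3s_i/\sqrt\gamma$ by (4). At step $h$, the gap of $f^i$ exceeds that of $f^{i+1}$ by at most
$$|u_h(x_h,a_h)|+|u_h(x_h,\pi_i(x_h))|.$$
Each of these two state-action pairs has the step $h$ marginal of some policy. Therefore
$$\big(\mathbb E_{\Pi_i}G_i^2\big)^{1/2}\le108\sqrt{C/\gamma}\,s_{i+1}+2\sqrt C\|u\|\le60\sqrt{C/\gamma}\,s_i.$$
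This completes the induction.

Now bound the mean $\mathbb E_{\Pi_i}G_i$. It is zero after a veto or for $i=L$, and at most $81w$ after a guard. After a keep, (11), (12) and Cauchy–Schwarz bound it by
$$81w+108\sqrt{C/\gamma}\,s_i\sqrt{81\gamma}.$$
In every case it is $\lesssim\sqrt Cs_i$. Lemmas 4 and 5(a) then give $\mathrm{Reg}(\Pi_m)\lesssim\sqrt C\varepsilon$.

**Step 3: the cost of a rung $i<m$.** Write $\mathrm{Reg}_i=\mathrm{Reg}(\Pi_i)$. A keep costs nothing. After a veto, Lemma 5(b), Lemma 4 and (10) give
$$\mathrm{Reg}_i\le\mathrm{Reg}_{i+1}-19w+15w+5\mathbb E(B-\tau)_++2\sqrt C\varepsilon\le\mathrm{Reg}_{i+1}+p_i+y_i,$$
where
$$p_i=(2\sqrt C\varepsilon-s_i)_+,\qquad y_i=\big(5\mathbb E(B-\tau)_+-3s_i\big)_+.$$
Set $p_i=y_i=0$ at rungs that do not veto. By Lemma 4, at most $\log_2C$ of the $p_i$ are nonzero. So $\sum_ip_i\le2\sqrt C\varepsilon\log_2C$.

Since $\mathbb P(B>\tau)\le3\gamma$, we have $y_i\le15H\gamma$. Since $(B-\tau)_+\le B^2/(4\tau)$ and $\tau\ge s_i/\gamma$, Lemma 5(c) also gives
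$$y_i\le(2.5\,C\gamma-3)_+\,s_i.\tag{13}$$

After a guard, Lemma 6, (11) and $\|e^i\|\le2s_i$ give both
$$\mathrm{Reg}_i\le\mathrm{Reg}_{i+1}+81H\gamma\qquad\text{and}\qquad\sqrt{\mathrm{Reg}_i}\le\sqrt{\mathrm{Reg}_{i+1}}+8\sqrt{C\gamma s_i}.$$

**Step 4: summing the costs.** The additive bounds yield
$$\mathrm{Reg}_1\lesssim\log(2C)\sqrt C\varepsilon+\Lambda H\gamma.$$

For a second bound, use $(\sqrt a+b)^2+d\le(\sqrt{a+d}+b)^2$ for $a,b,d\ge0$. By induction,
$$\sqrt{\mathrm{Reg}_1}\le\sqrt{\mathrm{Reg}_m+\sum_{i<m}(p_i+y_i)}+\sum_{i<m:\ \text{guard}}8\sqrt{C\gamma s_i}.$$
A guard or a nonzero $y_i$ requires $\tau<H$, and hence $s_i<H\gamma$. The scores decrease geometrically. Therefore $\sum_iy_i\le5CH\gamma^2$, and the last sum is at most $28\gamma\sqrt{CH}$. Thus
$$\mathrm{Reg}_1\lesssim\log(2C)\sqrt C\varepsilon+CH\gamma^2.$$
Substituting $\gamma\le8\Lambda\ell/T$ in the two bounds proves the first claim.

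**Step 5: logged data.** The condition on $T$ gives $\gamma\le1/(16CH^2)$, so every $y_i$ vanishes by (13). For $i<m$, Lemmas 4 and 6(c) give $\|f^i-f^{i+1}\|\le2H\sqrt Cs_i$. By (4),
$$\|f^i-f^{i+1}\|_{\rm val}\le4H\sqrt Cs_i\le s_i/\sqrt\gamma.$$
So no rung $i<m$ installs a guard, and $\mathrm{Reg}_1\le\mathrm{Reg}_m+\sum_ip_i$. ∎

### B.5 Proof of Theorem 3

Draw in advance an infinite sequence of episodes for each rung. Put $U=H\ell$, and let $\bar G_{ij},\bar B_{ij}$ be the means of the duel outputs. By Lemma 3, with probability at least $1-\delta/2$, every running total $\Sigma$ with per-round mean $z$ satisfies
$$\Sigma\le2Nz+U,\qquad Nz\le2\Sigma+2U$$
after every number $N$ of rounds.

**While rung $m$ is active.** If $i<j$ both survive $N$ rounds, then $\bar B_{ij}\le6U/N$ and $\bar G_{ij}\le130U/N$. Also, $\mathrm{Reg}(\pi_m)\le14\sqrt C\varepsilon$ by Lemmas 4 and 5(a). Suppose $m$ and $k$ both survive $N$ rounds. Using Lemma 5(a) if $k>m$, and Lemma 5(b) if $k<m$, we get
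$$\mathrm{Reg}(\pi_k)\le16\sqrt C\varepsilon+260U/N.\tag{14}$$

**If rung $m$ is removed in round $N_0$.** We claim that $U/N_0\le17\sqrt C\varepsilon$. If the removal comes from a pair $(m,j)$, then $\Sigma^B_{mj}\ge2U$. Hence
$$U/N_0\le2\bar B_{mj}\le2\sqrt{2C}s_m\le17\sqrt C\varepsilon.$$
If it comes from a pair $(i,m)$, then $\Sigma^G_{im}\ge64U$ and $\Sigma^B_{im}<2U$. These give $\bar G_{im}\ge31U/N_0$ and $\bar B_{im}\le6U/N_0$. Lemma 5(b) then yields
$$0\le\mathrm{Reg}(\pi_i)\le16\sqrt C\varepsilon-U/N_0,$$
which proves the claim.

It follows that every rung outlasting $m$ has regret $\lesssim\sqrt C\varepsilon$. For $N_0\ge2$, use (14) at round $N_0-1$. For $N_0=1$, use $H\le U\le17\sqrt C\varepsilon$.

In all cases, a rung that survives $N\ge1$ rounds has regret $\lesssim\sqrt C\varepsilon+U/N$. A rung played $N_k$ times has survived $N_k-1$ rounds, so its episodes cost $\lesssim N_k\sqrt C\varepsilon+U$ in total. This also holds when $N_k\le1$. Sum over the at most $\Lambda$ rungs. ∎

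## C FQI Base Procedure and Guarantees

For $i\le M$, work backward from $h=H$. Let $\hat L$ be the empirical squared loss on the $n-n_v$ training tuples of step $h$, with targets $y=r+f^i_{h+1}(x')$. Define
$$\mathrm{pen}_k=\frac{22H^2(\log|\mathcal F_k|+\iota)}{n-n_v}.$$
Let $f^i_h$ minimize $\hat L$ over $\mathcal F_i$. Let $g^i_h$ be the function $u$ that minimizes $\hat L(u)+\mathrm{pen}_k$ over all $k$ and all $u\in\mathcal F_k$.

*Proof of Lemma 1.* This is the standard analysis of penalized least squares. Condition on $f^i_{h+1}$, which is independent of the step $h$ data. Put $u^*=\mathcal Tf^i_{h+1}$ and $d(u)=\|u-u^*\|^2_{L^2(\mu_h)}$.

The variable $(u-y)^2-(u^*-y)^2$ has mean $d(u)$, magnitude at most $4H^2$, and variance at most $16H^2d(u)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat L(u)-\hat L(u^*)-d(u)|\le d(u)/2+\mathrm{pen}_k$$
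for all $i,h,k$ and $u\in\mathcal F_k$. The definitions of the two minimizers now give
$$d(f^i_h)\le3\min_{\mathcal F_i}d+4\,\mathrm{pen}_i,\qquad d(g^i_h)\le3\min_{\mathcal F_k}d+4\,\mathrm{pen}_k\quad\text{for every }k.$$
If $i\le k$, nestedness gives $f^i_{h+1}\in\mathcal F_k$, so $\min_{\mathcal F_k}d\le\mathrm{Approx}(\mathcal F_k)$. Take square roots, sum over $h$, and choose $j=k$ in (3). ∎

## D Proof of Theorem 4

We build two instances. In $\mathsf A$, the small class is nearly complete and a risky action is worse than a safe one. In $\mathsf B$, the large class is complete and the risky action is better.

### D.1 The Common Construction

Step 1 contains a decision state $d$ and a null state. An episode starts at $d$ with probability $q=1/(4T)$ in $\mathsf A$, and with probability $p\le q$ in $\mathsf B$. Steps $2,\dots,J+1$ each contain a group of $S$ states. Together these groups form the *passage*.

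There are three absorbing chains, called null, safe and good. During the last $H'=H-J-1\ge H/2$ steps they pay $0$, $1/4$ and $1$ per step, respectively. At $d$, action 1 enters the safe chain and action 2 enters the passage. The passage exits to the null chain or, at step $J+2$, to the good chain.

Let $z$ be the largest mass that any $\mu_h$ puts on the good chain. We will arrange three properties.

1. After action 2, every policy reaches the good chain with probability at most $1/8$ in $\mathsf A$. Some policy reaches it with probability at least $1/2$ in $\mathsf B$.
2. After identities within groups are erased, the offline data have the same law in both instances.
3. The concentrability coefficients satisfy $C_{\mathsf A},C_{\mathsf B}\le\bar C$ and $\kappa\sqrt{C_{\mathsf A}z}\le q/96$.

Only $\mathsf A$ uses random splits.

**The classes.** Let $\mathcal T_0$ be the Bellman operator of $\mathsf B$ with the good chain's rewards set to zero. Define
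$$\mathcal F_1=\{\mathcal T_0^j0:0\le j\le H\},\qquad\mathcal F_2=\{\mathcal T_{\mathsf B}^ju:u\in\mathcal F_1,\ 0\le j\le H\}.$$
After $H$ backups every such function equals $Q^*_{\mathsf B}$, so $\mathcal F_2$ is complete in $\mathsf B$.

Likewise, $\mathcal F_1$ is closed under $\mathcal T_0$. Each $u\in\mathcal F_1$ vanishes on the passage and on the null and good chains. Hence $\mathcal T_{\mathsf A}u-\mathcal T_0u$ is exactly the good chain's reward. In $\mathsf A$, therefore, $\mathrm{Approx}(\mathcal F_1)\le z$.

**The regret.** By property 2 and Lemma 2, for large $S$ the offline datasets can be coupled to agree with probability at least $11/12$. Couple the rollouts so that one starts at $d$ in $\mathsf B$ only if it does in $\mathsf A$. With probability at least $3/4$, none starts at $d$, and they all stay on the null chain. The learner's outputs thus agree with probability at least $2/3$.

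So either the output takes action 1 at $d$ with probability at least $1/3$ in $\mathsf B$, or it takes action 2 there with probability at least $1/3$ in $\mathsf A$.

In the first case, the expected regret in $\mathsf B$ is at least $pH/24$, and $\mathrm{Approx}(\mathcal F_2)=0$. In the second, for some split, the expected regret in $\mathsf A$ is at least
$$qH/48\ge\kappa H\sqrt{C_{\mathsf A}z}+qH/96.$$
Either way, the theorem's inequality holds with remainder $pH/96$. It remains to construct the passages.

### D.2 General Data

Take $J=1$, $z=q^2/(6\cdot96^2\kappa^2)$ and $p=q\wedge\bar Cz$.

In $\mathsf A$, action 2 leads uniformly to one half of the group, whose states move to the null chain. States in the other half move to the good chain. In $\mathsf B$, action 2 leads uniformly to the whole group, and each state moves to either chain with probability $1/2$.

Let $\mu$ use uniform actions and the following state distributions:

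- Step 1 is uniform on its two states.
- Step 2 puts mass $1/3$ on the null chain, $1/3$ on the safe chain, and $1/3$ uniformly on the group.
- Later steps put mass $z$ on the good chain and $(1-z)/2$ on each other chain.

Properties 1 and 2 are immediate. Also $C_{\mathsf A}\le6$ and $C_{\mathsf B}\le\max\{6,p/z\}\le\bar C$, which gives property 3. Finally, $p\gtrsim\min\{1/T,\bar C/(\kappa T)^2\}$, as required.

### D.3 Logged Data

Take $p=q$, $J=\lfloor\log_2\bar C\rfloor-2$ and $\eta=1/(2J)$. For small enough $c$, the hypotheses give $J\ge3$ and $H'\ge H/2$.

Each group is entered at a uniformly random state. To *advance* is to enter the next group, or the good chain after the last group. Any move in the passage that does not advance leads to the null chain. Action 1 never advances.

- In $\mathsf A$, action 2 always advances on one half of each group and never on the other. The behavior policy takes action 2 with probabilities $1-\eta$ and $\eta$ on these halves, respectively. It is uniform outside the passage.
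- In $\mathsf B$, action 2 advances with probability $1-\eta$. The behavior policy is uniform everywhere.

Property 1 holds because $2^{-J}\le1/8$ and $(1-\eta)^J\ge1/2$.

In both instances, the behavior policy has the same three outcomes in each group. It takes action 1 with probability $1/2$, advances with probability $(1-\eta)/2$, and takes action 2 without advancing with probability $\eta/2$. This gives property 2. It also gives
$$z=\tfrac q2\big(\tfrac{1-\eta}2\big)^J\in[q2^{-J-2},\,q2^{-J-1}].$$

In $\mathsf A$, every policy enters group $j$ with probability at most $q2^{1-j}$. The behavior policy does so with probability at least $q2^{-1-j}$, and takes each action there with probability at least $\eta$. The density ratio on the passage is therefore at most $8J$, and elsewhere it is at most $8$. So $C_{\mathsf A}\le8J\le\bar C$.

In $\mathsf B$, the probability of reaching a state off the null chain depends on at most $J+1$ action choices. The null chain has data mass at least $3/4$. Hence $C_{\mathsf B}\le2^{J+2}\le\bar C$.

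Finally, $2^J\ge\bar C/8$ and $\bar C/\log\bar C\ge\kappa^2T/c$. For small enough $c$,
$$\kappa\sqrt{C_{\mathsf A}z}\le\kappa\sqrt{4Jq\,2^{-J}}\le q/96.$$
This is property 3, and the remainder is $H/(384T)$. ∎
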